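# A Short Proof for Convex Blind Deconvolution with Random Masks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that nuclear norm minimization recovers a fixed pair of nonzero signals in $\mathbb R^n$, up to scaling, from noiseless circular convolutions in which one signal is modulated by independent random sign masks. With high probability, $O(\mu\log^2 n)$ masks suffice, where $\mu$ is the coherence of the unmasked signal. This implies the $O(\mu\log^3 n)$ theorem of Tang and Recht. The proof uses one lemma and the matrix Hoeffding inequality.

## 1. Introduction

A blurred photograph and a message received through an unknown channel pose the same problem: two signals must be found from their convolution. One convolution does not determine its factors, so more information is needed. Ahmed, Recht, and Romberg [1] obtained it by placing the signals in known subspaces, and recovered their outer product by nuclear norm minimization. Tang and Recht [2] instead modulated one signal by several known random masks. They stated that order $\mu\log^3 n$ masks suffice for exact recovery, where $n$ is the signal length and $\mu$ measures how peaked the spectrum of the other signal is. Their conference summary contains no proof.

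The closest proof we know is that of Bahmani and Romberg [3], who also allow subsampling. In the present setting their mask count is of order $\mu\log^2 n\,\log(en/\mu)\log\log(n+1)$. Li and Xia [4] treat noise and more general masks with a similar count. These arguments have two parts. One shows that the measurements are well conditioned on the tangent space at the true matrix, and the other constructs a dual certificate. In [3] the certificate comes from the golfing scheme of Gross [5], and the tools include the Hanson–Wright inequality and a matrix Bernstein inequality in Orlicz norms.

In this work we prove the theorem of [2], with one logarithm fewer, from a single estimate. It says that one batch of masks halves a weighted row norm of the golfing residual. The summands in this estimate are bounded, so Hoeffding's inequality applies without a variance calculation. The estimate also holds for any fixed starting matrix. We can therefore run the same iteration from each coordinate matrix, and this replaces the conditioning analysis on the tangent space. No bound on the norm of the measurement operator is needed.

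Several ingredients are borrowed. The iteration is the golfing scheme [5, 6]. Weighted maxima of row and column norms were used for matrix completion by Chen, Bhojanapalli, Sanghavi, and Ward [7]. Discarding large coefficients is a device from coded diffraction [8, 9], where Huang and Li [10] use a cutoff independent of the dimension, as we do. Our contribution is to arrange these ideas so that one estimate does all the work.

## 2. Problem Setup

Fix nonzero signals $x,z\in\mathbb R^n$, with $n\ge2$ and coordinates indexed modulo $n$. The entries of the masks $b^1,\dots,b^m\in\{\pm1\}^n$ are independent and uniform. We know the masks and observe

$$y^i=x\circledast(b^i\odot z),\qquad i=1,\dots,m, \tag{1}$$

where $\circledast$ is circular convolution and $\odot$ is the entrywise product.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{trace}(A^*B)$. The $k$th row of a matrix $W$ is $W_k$. The unitary Fourier matrix $U$ has entries $\zeta^{kl}/\sqrt n$, where $\zeta=e^{-2\pi\sqrt{-1}/n}$.

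## 3. Convex Blind Deconvolution

The observations are linear in $xz^T$. Indeed $y^i=\mathcal A_i(xz^T)$, where

$$[\mathcal A_i(M)]_j=\sum_l M_{j-l,\,l}\,b^i_l. \tag{2}$$

The convex program of [2] is

$$\underset{M\in\mathbb R^{n\times n}}{\text{minimize}}\ \|M\|_*\quad\text{subject to}\quad \mathcal A_i(M)=y^i,\quad i=1,\dots,m. \tag{3}$$

### 3.1. What Governs the Number of Masks?

Convolution with $x$ erases every frequency at which $Ux$ vanishes. Each mask therefore reveals little about $z$ when the spectrum of $x$ is concentrated. The following parameter from [2] quantifies this.

**Definition** The coherence of $x$ is $\mu=n\|Ux\|_\infty^2/\|x\|^2$. It lies in $[1,n]$.

No corresponding assumption is made on $z$.

### 3.2. Main Result

**Theorem 3.1** *There is a numerical constant $C$ with the following property. Let $n\ge2$ and $\beta>0$, and fix nonzero $x,z\in\mathbb R^n$. If the masks have independent uniform $\pm1$ entries and*

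$$m\ge C(1+\beta)\,\mu\log^2 n,$$

*then, with probability at least $1-n^{-\beta}$, the matrix $xz^T$ is the unique solution of (3). Its singular value decomposition then gives $x$ and $z$ up to scaling.*

Since $\log^3n\ge(\log2)\log^2n$, this implies Theorem 3.2 of [2]. We do not optimize $C$.

## 4. Proof of the Main Result

We use the matrix Hoeffding inequality in the following form. If $S^1,\dots,S^s$ are independent copies of a random complex $d\times d$ matrix $S$ with $\|S\|\le L$, then for $t>0$,

$$\mathbb P\Big(\Big\|\frac1s\sum_{i=1}^s S^i-\mathbb ES\Big\|\ge t\Big)\le 2d\exp\Big(-\frac{st^2}{32L^2}\Big). \tag{4}$$

This is [11, Theorem 1.3] applied to the Hermitian dilations of the matrices $S^i-\mathbb ES$, which have norm at most $2L$.

### 4.1. The Fourier Domain

Rescale so that $\|x\|=\|z\|=1$, and put $h=Ux$. Let $a^i_k$ be the column vector with entries $b^i_l\zeta^{kl}$. The Fourier transform of (2) is

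$$[U\mathcal A_i(M)]_k=(UM)_k\,a^i_k .$$

Thus, if $M$ is feasible for (3), then $UM=hz^*+N$, where $N$ belongs to

$$\mathcal N=\{N\in\mathbb C^{n\times n}: N_ka^i_k=0\text{ for all }i,k\}.$$

Multiplication by $U$ preserves the nuclear norm, so it suffices to prove

$$\|hz^*+N\|_*>1\quad\text{for every nonzero }N\in\mathcal N. \tag{5}$$

For a single mask we drop the index $i$. We need two facts about the vectors $a_k$.

- **(a)** The matrix with rows $a_k^*/\sqrt n$ is unitary. It is the conjugate Fourier matrix times a diagonal sign matrix.
- **(b)** We have $\mathbb E\,a_ka_k^*=I$, and $\mathbb E|va_k|^4\le3\|v\|^4$ for each fixed row vector $v$. For the inequality, expand the fourth power. A term has nonzero mean only if its four indices match in pairs, and each of the three pairings contributes at most $\|v\|^4$ in absolute value.

The orthogonal projections onto the tangent space at $hz^*$ and onto its complement are

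$$\mathcal P(R)=Rzz^*+hh^*R(I-zz^*),\qquad \mathcal Q(R)=(I-hh^*)R(I-zz^*).$$

We measure progress in the norm

$$\|R\|_\omega=\max_k\frac{\|R_k\|}{\omega_k},\qquad\text{where }\ \omega_k=\max\{|h_k|,\,n^{-1/2}\}.$$

The weights satisfy $\max_k\omega_k=\sqrt{\mu/n}$ and $\sum_k\omega_k^2\le2$. The second bound gives

$$\|R\|\le\|R\|_F\le\sqrt2\,\|R\|_\omega. \tag{6}$$

### 4.2. What Can One Batch of Masks Do?

**Lemma 4.1** *There is a numerical constant $c>0$ with the following property. Fix $W\in\mathbb C^{n\times n}$ and a batch of $s\ge1$ of the masks. There is a matrix $Y$ orthogonal to $\mathcal N$, depending on the masks only through this batch, such that with probability at least $1-4ne^{-cs/\mu}$,*

$$\|W-Y\|\le\tfrac14\|W\|_\omega\qquad\text{and}\qquad\|\mathcal P(W-Y)\|_\omega\le\tfrac12\|W\|_\omega .$$

*Proof.* By scaling, assume $\|W\|_\omega=1$; if $W=0$, take $Y=0$. For an $n\times n$ matrix $R$, let $\Phi(R)$ be the $2n\times2n$ block diagonal matrix with blocks $R$ and $\operatorname{diag}(R_kz/\omega_k)$. The map $\Phi$ is linear, and

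$$\|\Phi(R)\|=\max\Big\{\|R\|,\ \max_k\frac{|R_kz|}{\omega_k}\Big\}.$$

The $k$th row of $\mathcal P(R)$ has norm at most $|R_kz|+|h_k|\,\|R\|$, so $\|\mathcal P(R)\|_\omega\le2\|\Phi(R)\|$. It is therefore enough to achieve $\|\Phi(W-Y)\|\le\frac14$.

Given one mask, let $\chi_k$ be the indicator of the event that $|W_ka_k|\le7\omega_k$ and $|a_k^*z|\le7$. Let $Z$ be the matrix with rows

$$Z_k=\chi_k\,(W_ka_k)\,a_k^* .$$

Each row is a multiple of $a_k^*$, so $Z$ is orthogonal to $\mathcal N$. Let $Y$ be the average of the $s$ independent copies of $Z$ supplied by the batch.

*The summands are bounded.* By (a), $Z$ is $\sqrt n\operatorname{diag}(\chi_kW_ka_k)$ times a unitary matrix, so $\|Z\|\le7\sqrt\mu$. Also $|Z_kz|\le49\,\omega_k$. Hence $\|\Phi(Z)\|\le49\sqrt\mu$.

*The bias is small.* By (b) and Markov's inequality, $\mathbb P(\chi_k=0)\le6/7^4$. For a fixed unit vector $q$, fact (b) and Hölder's inequality with exponents $2,4,4$ give

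$$|(W_k-\mathbb EZ_k)q|=\big|\mathbb E\big[(1-\chi_k)(W_ka_k)(a_k^*q)\big]\big|\le\frac{\sqrt6}{49}\cdot\sqrt3\,\omega_k .$$

Thus $\|W-\mathbb EZ\|_\omega\le\sqrt{18}/49$. By (6), $\|\Phi(R)\|\le\sqrt2\|R\|_\omega$ for every $R$, so

$$\|\Phi(W-\mathbb EZ)\|\le\tfrac6{49}<\tfrac18 .$$

Now apply (4) to $S=\Phi(Z)$ with $d=2n$, $L=49\sqrt\mu$ and $t=\frac18$. It gives $\|\Phi(Y-\mathbb EZ)\|\le\frac18$ with the stated probability, for $c=1/(32\cdot64\cdot49^2)$. The triangle inequality completes the proof. ∎

### 4.3. From One Batch to Exact Recovery

*Proof of Theorem 3.1.* Let $J=\lceil\log_2(6n^{3/2})\rceil$, and form $J$ disjoint batches of $s=\lfloor m/J\rfloor$ masks each. Put $p=4ne^{-cs/\mu}$.

*Iterate the lemma.* Fix a matrix $W$ with $\|W\|_\omega\le1$, and set $W^0=W$. For $j=1,\dots,J$, let $Y^j$ be the matrix that Lemma 4.1 produces from $W^{j-1}$ and batch $j$, and set

$$R^j=W^{j-1}-Y^j,\qquad W^j=\mathcal P(R^j).$$

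The matrix $W^{j-1}$ depends only on earlier batches, so the lemma applies conditionally on them. With probability at least $1-Jp$, we therefore have

$$\|R^j\|\le2^{-j-1}\quad\text{and}\quad\|W^j\|_\omega\le2^{-j}\qquad\text{for }j=1,\dots,J.$$

Since $Y^j$ is orthogonal to $\mathcal N$, every $N\in\mathcal N$ satisfies

$$\langle W^{j-1},N\rangle=\langle R^j,N\rangle=\langle W^j,N\rangle+\langle R^j,\mathcal Q(N)\rangle .$$

Sum over $j$, and bound $\langle W^J,N\rangle$ using (6). On the event above, this gives

$$|\langle W,N\rangle|\le\delta(N):=\tfrac12\|\mathcal Q(N)\|_*+2^{-J}\sqrt2\,\|N\|_F\qquad\text{for all }N\in\mathcal N. \tag{7}$$

*Choose the starting matrices.* Take for $W$ the matrix $hz^*$ and the $n^2$ scaled coordinate matrices $n^{-1/2}e_ke_l^*$. All of them have $\|W\|_\omega\le1$. By a union bound, (7) holds for all of them with probability at least $1-(n^2+1)Jp$. Assume that it does.

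Let $N\in\mathcal N$ be nonzero, and write $\delta=\delta(N)>0$. The coordinate matrices give $|N_{kl}|\le\sqrt n\,\delta$ for all $k,l$, so $\|N\|_F\le n^{3/2}\delta$. Substituting this into the definition of $\delta$ and using $2^J\ge6n^{3/2}$, we get

$$\delta\le\tfrac12\|\mathcal Q(N)\|_*+\tfrac14\delta,\qquad\text{that is,}\qquad\|\mathcal Q(N)\|_*\ge\tfrac32\delta .$$

By duality of the nuclear and operator norms, there is $G=\mathcal Q(G)$ with $\|G\|\le1$ and $\langle G,N\rangle=\|\mathcal Q(N)\|_*$. Since $h^*G=0$ and $Gz=0$, we have $\|hz^*+G\|\le1$. Using (7) for $W=hz^*$, we conclude that

$$\|hz^*+N\|_*\ge\operatorname{Re}\langle hz^*+G,\,hz^*+N\rangle\ge1-\delta+\|\mathcal Q(N)\|_*\ge1+\tfrac12\delta>1 .$$

This proves (5).

*Count the masks.* For $n\ge2$ we have $J\le8\log n$ and $4n(n^2+1)J\le n^8$. Take $C=128/c$. Then $m\ge J$, so $s\ge m/(2J)$ and $cs/\mu\ge8(1+\beta)\log n$. The failure probability is at most

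$$(n^2+1)Jp\le n^{8}\,n^{-8(1+\beta)}\le n^{-\beta}.\qquad∎$$
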